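# Leveled Homomorphic Secret Sharing With Negligible Error From DDH and Noninteractive Two-Party Dynamic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows how two semi-honest, noncolluding servers can run a secret linear controller without Beaver triples and without communicating. The main result is a homomorphic secret sharing scheme for branching programs of a priori bounded length. It has additive reconstruction and negligible error, and it is secure under the decisional Diffie–Hellman (DDH) assumption in any prime-order group. Earlier schemes under this assumption have inverse-polynomial error. The error of the new scheme modulo small integers is zero if the group order minus one is a product of small coprime factors. As an application, any stabilizing linear time-invariant controller can be approximated to a prescribed accuracy for $2^\lambda$ steps, where $\lambda$ is the security parameter. The total failure probability is at most $2^{-\lambda}$, and the setup and per-step costs are polynomial in $\lambda$. A variant without the length bound is proved secure in the generic group model.

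## I. Introduction

Encrypted control lets the owner of a plant delegate a controller to servers that should learn neither its parameters nor its signals [1], [2]. Single-server schemes use homomorphic encryption, and for dynamic controllers they often require the client to re-encrypt the control input [3]. Secret sharing between two servers is an alternative [4].

Teranishi and Tanaka [5] showed that two servers can run a general linear dynamic controller without state decryption or input re-encryption. Their client supplies one Beaver triple per multiplication, and their servers exchange messages in every sampling period. They suggested replacing the triples with a pseudorandom correlation function [6]. Later work removed the triples for static gains using lattices and one round of interaction [7]. There is also a recent black-box barrier to obtaining such correlations from pseudorandom functions alone [8].

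Homomorphic secret sharing (HSS) can remove both the triples and the interaction, because each server computes an additive share of the result on its own. Boyle, Gilboa, and Ishai [9] constructed HSS for branching programs from DDH, but their multiplication fails with inverse-polynomial probability. Dinur, Keller, and Klein [10] reduced the error of its share conversion step to $O(W^{-2})$ for $W$ group operations and showed that this is optimal for that step in generic groups. This error is a serious problem for a recursive controller, since one failure corrupts the state. Repetition with a majority vote reduces the error but gives up additive reconstruction.

Negligible error was subsequently obtained from lattices [11], composite residuosity [12], [13], and class groups [14]. To the best of our knowledge, whether DDH in a prime-order group suffices has remained open since [9]. We answer this question affirmatively for leveled schemes, in which the depth of the computation is bounded at setup. The contributions are the following.

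- We construct a public-key two-party HSS scheme from DDH. A multiplication modulo a small integer $r$ fails with probability at most $2^{-\kappa}$ and costs $O(r+(\kappa+\log q)^2)$ exponentiations, where $q$ is the group order. It never fails if $q-1$ is a product of small coprime factors. Keys and ciphertexts grow linearly with the depth bound (Theorem 1 and Corollary 1).
- We obtain a controller protocol with no messages between the servers, no auxiliary inputs, and no re-encryption. Its depth is logarithmic in the horizon, so DDH supports exponentially long horizons (Theorem 2).
- From DDH and a pseudorandom function in $\mathsf{NC}^1$, we obtain pseudorandom correlation functions for the auxiliary inputs of [5] (Corollary 2). We also remove the depth bound in the generic group model (Theorem 3).

Several ingredients come from earlier work. Authenticated shares, a chain of keys across levels, and synchronization through the encodings of group elements appear in [9]. Multiplicatively related exponents underlie the Naor–Reingold function [15] and its constrained versions [16]. Residue representations are used in arithmetic garbling [17], and lifting shares to the integers is used in [11]. The new step is an encrypted table from which both servers compute *exactly the same set* of group elements, in two cyclic orders whose offset is the desired product. This avoids the conversion problem studied in [10].

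Section II states the problem, and Section III gives an integer realization of the controller. Section IV presents the HSS scheme, which Section V applies to control. Section VI contains the extensions, Section VII gives examples, and Section VIII concludes. Proofs are in the Appendix.

*Notation:* We write $\mathbb Z_r=\{0,\dots,r-1\}$, with arithmetic modulo $r$, and $\mathbb Z_q^*=\mathbb Z_q\setminus\{0\}$ for a prime $q$. The index of a list is reduced modulo its length. Entrywise rounding is $\lceil\cdot\rfloor$, and $\|\cdot\|$ is the Euclidean or induced norm. "Polynomial" and "negligible" refer to $\lambda$. "Indistinguishable" refers to polynomial-size distinguishers.

## II. Problem Setting

The plant and the controller are

$$x_p(t+1)=A_px_p(t)+B_pu(t),\qquad y(t)=C_px_p(t),\tag{1}$$

$$x(t+1)=Ax(t)+By(t),\qquad u(t)=Cx(t)+Dy(t),\tag{2}$$

with real matrices, given initial states, $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $y(t)\in\mathbb R^p$. The joint state $\chi=[x_p^\top\ x^\top]^\top$ satisfies

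$$\chi(t+1)=\Phi\chi(t),\quad u(t)=\Upsilon\chi(t),\quad
\Phi=\begin{bmatrix}A_p+B_pDC_p&B_pC\\BC_p&A\end{bmatrix},\quad \Upsilon=[DC_p\ \ C].$$

**Assumption 1.** All eigenvalues of $\Phi$ lie in the open unit disk.

A client owns the plant and has a private channel to each of two parties, $P_1$ and $P_2$. There is no channel between the parties.

**Assumption 2.** Each party follows the protocol and is computationally bounded, and the parties do not collude.

Let $\mathbb G$ be a group of prime order $q>2^\lambda$ with generator $g$, efficient operations, and a unique polynomial-length encoding of each element. Elements are compared by the lexicographic order of their encodings. Put $\mathbb G^*=\mathbb G\setminus\{1\}$, and let $w$ be a public primitive root modulo $q$ (see Remark 1).

**Assumption 3 (DDH).** For uniform $a,b,c\in\mathbb Z_q$, the tuples $(g^a,g^b,g^{ab})$ and $(g^a,g^b,g^c)$ are indistinguishable.

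Hats denote the signals of the plant when a protocol replaces (2). Given $\epsilon>0$, the goal is to achieve

$$\|u(t)-\hat u(t)\|\le\epsilon\tag{3}$$

throughout the horizon, while each party's view can be simulated from public size parameters.

## III. Dynamic Controllers Without Truncation

Our scheme performs exact modular arithmetic, so we first remove the rescaling of the state. The idea is to make a power of the state matrix integral. It is due to Kim, Shim, Sandberg, and Johansson [18], and we prove the version needed here.

For a period $N$ and a precision $\ell$, put $\bar y(t)=\lceil2^\ell\hat y(t)\rfloor$. Let $Y(j,s)$ be the column vector stacking $\bar y(jN),\dots,\bar y(jN+s)$. Consider the controller

$$\begin{aligned}
z(j+1)&=Fz(j)+GY(j,N-1),\\
\bar u(jN+s)&=H_sz(j)+J_sY(j,s),\qquad 0\le s<N,\\
\hat u(t)&=2^{-3\ell}\bar u(t).
\end{aligned}\tag{4}$$

**Lemma 1.** Under Assumption 1, for every $\epsilon>0$ there exist $N$, $\ell$, integer matrices $F,G,H_s,J_s$, and $z(0)\in\mathbb Z^n$ such that the plant controlled by (4) satisfies (3) for all $t\ge0$.

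*Proof:* See Appendix A. ∎

The period and precision depend on the closed loop, its initial state, and $\epsilon$. Let $Q$ be a product of the first few primes, large enough that

$$Q>2^{3\ell+1}\Big(\sup_t\|u(t)\|+\epsilon\Big).\tag{5}$$

Each entry of $\bar u(t)$ is then the representative in $[-Q/2,Q/2)$ of its residue modulo $Q$. It therefore suffices to evaluate (4) separately modulo each prime $r\mid Q$. These primes are $O(\log Q)$.

## IV. Homomorphic Secret Sharing From DDH

### A. Tagged Shares

Fix a message modulus $r\ge2$, a depth bound $d$, and an error parameter $\kappa$, all polynomially bounded. Also fix a set $\mathcal M$ of pairwise coprime integers greater than one. Denote their product by $M$ and their sum by $\Lambda$. We require $\Lambda$ to be polynomially bounded and one of the following conditions to hold:

$$\text{(a)}\quad M\ge2^{\kappa+1}q,\qquad\qquad\text{(b)}\quad q-1\text{ divides }M.$$

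Condition (a) can be met in every group. By Chebyshev's estimate, the primes up to $O(\kappa+\log q)$ suffice, giving $\Lambda=O((\kappa+\log q)^2)$. Condition (b) restricts the choice of $q$.

For each level $h=0,\dots,d$, the client chooses two independent, uniformly random functions

$$k_h^1,\ k_h^2:\mathbb Z_r\to\mathbb Z_{q-1}.$$

These are the secret keys. The first is used when a value is the left operand of a gate, and the second when it is the right operand.

**Definition 1 (Tagged sharing).** A valid sharing of $x\in\mathbb Z_r$ at level $h$ consists of triples $[\![x]\!]_i=(\sigma_i,\tau_i^1,\tau_i^2)\in\mathbb Z_r\times\mathbb Z_{q-1}^2$, $i=1,2$, such that

$$\sigma_1-\sigma_2\equiv x\pmod r,\tag{P1}$$

$$\tau_1^c+k_h^c(\sigma_1)\equiv\tau_2^c+k_h^c(\sigma_2)\pmod{q-1},\qquad c=1,2.\tag{P2}$$

The algorithm $\mathsf{Share}(x)$ produces a sharing at level $0$. It samples $\sigma_2\in\mathbb Z_r$ and $E^1,E^2\in\mathbb Z_{q-1}$ uniformly and sets

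$$\sigma_1=\sigma_2+x,\qquad \tau_i^c=E^c-k_0^c(\sigma_i).\tag{6}$$

For every $x$ and every choice of keys, each party's triple is uniform. Reconstruction uses only (P1). If both parties take the triple $(0,0,0)$, they hold a valid sharing of zero at any level.

### B. Multiplication Protocol

The basic operation maps sharings of $x$ and $x'$ to a sharing of $ax+x'$, where the coefficient $a$ may be secret. Protocol 1 prepares the tables for this operation, and Protocol 2 uses them.

---

**Protocol 1: Setup and encryption**

*Setup.* For every $h\in\{0,\dots,d-1\}$ and $a\in\mathbb Z_r$, construct a table $\mathsf T_{h,a}$ as follows.

1. Sample a list $U$ of length $r$. For every $j\in\mathbb Z_r$, $c\in\{1,2\}$, and $\mu\in\mathcal M$, sample a list $V_{j,c,\mu}$ of length $\mu$. Each list is a fresh, uniformly random sequence of distinct elements of $\mathbb G^*$. These *base lists* are not published.
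2. For $\alpha,\beta\in\mathbb Z_r$, put $\theta_{\alpha,\beta}=w^{k_h^1(\alpha)+k_h^2(\beta)}\bmod q$.
3. For all $\alpha,\beta,s\in\mathbb Z_r$, $c\in\{1,2\}$, $\mu\in\mathcal M$, and $v\in\mathbb Z_\mu$, the table contains

$$R_{\alpha,\beta}[s]=U[s-a\alpha-\beta]^{\theta_{\alpha,\beta}},\tag{7}$$

$$R_{\alpha,\beta,s,c,\mu}[v]=V_{s-a\alpha-\beta,\,c,\,\mu}\big[v+k_{h+1}^c(s)\big]^{\theta_{\alpha,\beta}}.\tag{8}$$

The public key is $\mathsf{pk}=(\mathsf T_{h,a})_{h,a}$.

*Encryption.* To compute $\mathsf{Enc}(\mathsf{pk},a)$, choose a uniform $\rho\in\mathbb Z_q^*$ and raise every entry of $\mathsf T_{0,a},\dots,\mathsf T_{d-1,a}$ to the power $\rho$. For a public coefficient, use $\rho=1$.

---

**Protocol 2: Local multiply-and-add ($\mathsf{Gate}$)**

**Input of $P_i$:** Shares $[\![x]\!]_i=(\alpha_i,\tau_i^1,\tau_i^2)$ and $[\![x']\!]_i=(\beta_i,\upsilon_i^1,\upsilon_i^2)$ at level $h<d$, and the level-$h$ table $R$ from an encryption of $a$.

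**Output of $P_i$:** A share $(s_i,\omega_i^1,\omega_i^2)$ of $ax+x'$ at level $h+1$.

1. Compute $e_i=w^{\tau_i^1+\upsilon_i^2}\bmod q$.
2. Let $s_i$ be the index $s$ that minimizes $R_{\alpha_i,\beta_i}[s]^{e_i}$.
3. For each $c$ and $\mu$, let $v_{i,c,\mu}$ be the index $v$ that minimizes $R_{\alpha_i,\beta_i,s_i,c,\mu}[v]^{e_i}$.
4. For each $c$, find the integer in $[0,M)$ with residues $(v_{i,c,\mu})_{\mu\in\mathcal M}$. Reduce it modulo $q-1$ to obtain $\omega_i^c$.

---

Property (P2) makes $e_i\theta_{\alpha_i,\beta_i}$ the same for both parties. They therefore obtain the same set in Step 2 and select the same element. By (7), its positions in their two lists differ by $ax+x'$. Step 3 applies the same mechanism to restore (P2) under the next keys, one small modulus at a time.

**Lemma 2.** Fix the keys, $\rho$, and valid sharings of $x$ and $x'$ at level $h<d$. Over the choice of the base lists of $\mathsf T_{h,a}$, the following statements hold.

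1. Under (a), the output of Protocol 2 is a valid sharing of $ax+x'$ except with probability at most $2^{-\kappa}$.
2. Under (b), it is always a valid sharing of $ax+x'$.
3. The value $s_2$ is uniform on $\mathbb Z_r$.

*Proof:* See Appendix B. ∎

### C. Main Result

A *linear circuit* over $\mathbb Z_r$ is an acyclic circuit of gates $(x,x')\mapsto ax+x'$. Each coefficient is public or encrypted, and a ciphertext may be used in any number of gates. Each source wire is zero or is produced by $\mathsf{Share}$.

If two operands have different levels, the lower one is raised with copy gates $(0,x')\mapsto x'$. This does not increase the depth, and we include these gates in the gate count.

**Theorem 1.** Consider a linear circuit with depth at most $d$ and $S$ gates. Suppose that the circuit, coefficients, and inputs are fixed independently of the scheme's randomness.

1. *Correctness.* Under (a), all wires hold valid sharings of their correct values except with probability at most $S2^{-\kappa}$. Under (b), they always do.
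2. *Cost.* A gate costs each party $r+2\Lambda$ exponentiations in $\mathbb G$ and polynomial additional work. A ciphertext has $dr^3(1+2\Lambda)$ group elements, and the public key has $r$ times as many.
3. *Privacy.* Under Assumption 3, the public key, any polynomial number of ciphertexts, and one party's input shares are jointly indistinguishable from independent uniform elements of their respective sets.

*Proof:* See Appendix C. ∎

There is no magnitude restriction on wire values, since all arithmetic is modulo $r$. The next statement gives the result in the usual language of HSS.

**Corollary 1.** Under Assumption 3, for every polynomial length bound $\Delta$, there is a public-key two-party HSS scheme for polynomial-size Boolean branching programs of length at most $\Delta$. Specifically:

- Anyone can encrypt input bits, and these remain hidden given either party's evaluation key.
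- For any such program $f$ and input $a$, the parties locally compute integers $o_1,o_2$ satisfying $o_1-o_2=f(a)$ except with probability $\mathrm{poly}(\lambda)2^{-\lambda}$.

Under (b), the parties can instead obtain shares modulo $2$ with zero error.

*Proof:* See Appendix D. ∎

**Remark 1.** A known primitive root is only a convenience. A collection of $\lambda$ uniform elements $w_1,\dots,w_\lambda$ generates $\mathbb Z_q^*$ except with probability $O(2^{-\lambda})$. One may use vector-valued keys and tags and replace $w^k$ with $\prod_jw_j^{k_j}$. The costs and the error bound then grow by a factor of at most $\lambda$.

## V. Noninteractive Computation of Dynamic Controllers

### A. Controller Computation Protocol

Evaluating (4) directly for $T$ steps would require depth proportional to $T/N$. We reduce the depth by the binary-counter method [19].

Put $\xi(0)=z(0)$ and $\xi(j+1)=GY(j,N-1)$, so that $z(j)=\sum_{i=0}^jF^{j-i}\xi(i)$. Define

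$$Z_{0,b}=\xi(b),\qquad Z_{\eta+1,b}=F^{2^\eta}Z_{\eta,2b}+Z_{\eta,2b+1}.\tag{9}$$

The vector $Z_{\eta,b}$ summarizes the indices from $b2^\eta$ to $(b+1)2^\eta-1$.

The binary expansion $j+1=2^{\eta_1}+\dots+2^{\eta_e}$, with $\eta_1>\dots>\eta_e$, divides $\{0,\dots,j\}$ into consecutive blocks of this form. If their vectors are $Z^{(1)},\dots,Z^{(e)}$, then

$$z^{(1)}=Z^{(1)},\qquad z^{(i)}=F^{2^{\eta_i}}z^{(i-1)}+Z^{(i)},\qquad z(j)=z^{(e)}.\tag{10}$$

Set $L=\lfloor\log_2T\rfloor+1$, $\nu=\max\{n,Np\}$, and $d=2L\nu$. Protocol 3 runs an independent instance of the scheme for each prime $r\mid Q$.

---

**Protocol 3: Noninteractive controller computation**

*Offline*

1. The client runs the setup. It encrypts the entries of $G$, all $H_s$ and $J_s$, and $F^{2^\eta}$ for $0\le\eta<L$, reduced modulo $r$.
2. It sends $P_i$ the public keys, the ciphertexts, and $[\![z(0)]\!]_i$. The only secrets it retains are the level-$0$ keys.

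*Online, at time $t=jN+s<T$*

3. The client shares $\bar y(t)$ by (6) and sends $[\![\bar y(t)]\!]_i$ to $P_i$.
4. If $s=0$, each party computes its share of $\xi(j)$, merges completed blocks by (9), and evaluates (10).
5. Each party evaluates $H_sz(j)+J_sY(j,s)$ and returns its shares without the tags.
6. The client subtracts the shares, recovers $\bar u(t)$ by the Chinese remainder theorem, and applies $\hat u(t)=2^{-3\ell}\bar u(t)$.

---

**Theorem 2.** Suppose Assumptions 1–3 hold. Given $\epsilon>0$, take (4) from Lemma 1 and $Q$ from (5). For every horizon $T\le2^\lambda$, one can choose $\kappa$ so that Protocol 3 has the following properties.

1. Inequality (3) holds for all $t<T$ with probability at least $1-2^{-\lambda}$ under (a), and with probability one under (b).
2. The offline cost, and each party's memory and work per step, are polynomial in $\lambda,n,m,p,N$, and $\log Q$.
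3. In each step, the client performs $O(p\log Q)$ samplings, lookups, modular reductions, and additions, together with $m$ Chinese remainder reconstructions. It performs no operation in $\mathbb G$.
4. Each party's view is computationally simulatable from the group description and $(\lambda,n,m,p,N,Q,T)$.

*Proof:* See Appendix E. ∎

### B. Comparison With Earlier Schemes

Table I compares methods for multiplying a shared value by a secret coefficient.

**Table I. Two-party multiplication by a secret coefficient**

| Scheme | Assumption | Server interaction | Fresh triples | Failure probability |
|---|---|---|---|---|
| [5] | None | Yes | Yes | Zero |
| [7] | Learning with errors | One round | No | Negligible, with an approximate product |
| [9], [10] | DDH | No | No | Order $W^{-2}$ for $W$ operations |
| [11] | Learning with errors | No | No | Negligible |
| [12]–[14] | Composite residuosity or class-group assumptions | No | No | Negligible |
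| This paper, bounded depth | DDH | No | No | Negligible under (a), zero under (b) |

The schemes in [11]–[14] could also serve as a basis for noninteractive control. The advance in Theorem 1 is that an ordinary prime-order group suffices.

The new scheme has two limitations in this comparison. Unlike [5], it offers computational rather than statistical privacy. In addition, [9] has a DDH-based variant with no depth bound, whereas our proof from DDH requires one.

## VI. Extensions

### A. Pseudorandom Correlation Functions

The known method of evaluating a pseudorandom function inside HSS [6], [20] requires negligible error. Corollary 1 makes it available under DDH.

**Corollary 2.** Suppose Assumption 3 holds and a pseudorandom function exists in $\mathsf{NC}^1$. For any modulus of polynomial bit length, the client can issue two keys of fixed polynomial size from which the parties locally derive any polynomial number of the Beaver triples and truncation masks in [5]. The shares are correct except with negligible probability. Given either key, the shared values are indistinguishable from freshly sampled triples and masks.

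*Proof:* See Appendix F. ∎

In prime-order subgroups of the multiplicative groups of prime fields, DDH itself provides the required pseudorandom function [15]. In those groups, Corollary 2 needs only DDH.

### B. Unbounded Depth

Consider the *single-key variant*, in which $k_h^c=k_0^c$ for all $h$ and the level-$0$ tables are used at every gate.

Under (a), we make one further change. In Step 4 of Protocol 2, both parties add the same pseudorandom offset modulo $M$ before reducing modulo $q-1$. They derive this offset from the gate index and $c$, using an independent common key.

The tables now depend on their own key. We analyze them in Shoup's generic group model [21], where elements have random encodings and group operations are provided by an oracle.

**Theorem 3.** In the single-key variant, key and ciphertext sizes are independent of the depth, and the following statements hold.

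1. Under (b), every linear circuit is evaluated correctly. Under (a), a polynomial-size circuit with $S$ gates fails with probability at most $S2^{-\kappa}$ plus a negligible term.
2. For fixed plaintexts, suppose a generic adversary receives one party's shares and the $W$ elements of the public key and ciphertexts, and makes $W'$ group operations. Its advantage in distinguishing this view from uniform is $O((W+W')^2\Lambda/q)$.

*Proof:* See Appendix G. ∎

Under (b), the parties can therefore iterate (4) directly with bounded memory. Inequality (3) then holds with certainty for all $t\ge0$, and privacy holds in the generic group model.

## VII. Numerical Examples

The first example is insecure but can be checked by hand. Let $\mathbb G$ be the subgroup generated by $7$ modulo $29$, with elements ordered as integers. Then $q=7$. Take $w=3$, $\mathcal M=\{2,3\}$, and $r=3$, so (b) holds.

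We compute $ax+x'$ for $a=2$, $x=1$, and $x'=0$. The right operand has the all-zero sharing. Choose

$$k_h^1(2)=2,\quad k_h^1(1)=4,\quad k_h^2(0)=0,\quad k_{h+1}^1(0)=4,\quad k_{h+1}^1(1)=2,$$

together with $\rho=1$, $U=(7,20,24)$, and $V_{2,1,3}=(20,23,25)$. Table II shows the computation of the output symbol and of one residue of the first tag.

**Table II. One execution of Protocol 2**

| | $P_1$ | $P_2$ |
|---|---|---|
| $(\alpha_i,\tau_i^1)$ | $(2,3)$ | $(1,1)$ |
| $e_i$ | $6$ | $3$ |
| Row (7) | $(25,20,23)$ | $(7,16,23)$ |
| Row raised to $e_i$ | $(7,16,24)$ | $(24,7,16)$ |
| $s_i$ | $0$ | $1$ |
| Row (8), $c=1$, $\mu=3$ | $(7,16,23)$ | $(24,7,20)$ |
| Row raised to $e_i$ | $(25,20,24)$ | $(20,24,25)$ |
| $v_{i,1,3}$ | $1$ | $0$ |

The output satisfies $s_1-s_2\equiv2\pmod3$. The tag residues satisfy $1+4\equiv0+2\pmod3$, in agreement with (P2).

For cryptographic sizes, take a 256-bit $q$ and $\kappa=128$. The primes up to $283$ satisfy (a) and have sum $7982$. For small $r$, a gate therefore costs about $1.6\times10^4$ exponentiations. An error of order $W^{-2}$ would reach $2^{-128}$ only at about $2^{64}$ operations. The new cost is nevertheless too high for fast control loops, and we do not claim a real-time implementation.

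## VIII. Conclusion

We showed that DDH suffices for leveled two-party HSS with additive reconstruction and negligible error. The scheme lets noncommunicating servers approximate a secret linear controller over an exponentially long horizon, while the online client only shares measurements and reconstructs inputs. Open problems include removing the depth bound under DDH alone, reducing the table sizes, and handling active adversaries.

## Appendix

### A. Proof of Lemma 1

Choose a real matrix $A'$ close to $A$ with distinct eigenvalues, none on the unit circle. Such matrices are dense. There is a real invertible $\Psi$ for which $\Psi^{-1}A'\Psi$ is block diagonal, with each block representing multiplication by a real or complex number $\zeta$.

For a given $N$, define the blocks of $F$ and of $\Psi^{-1}A_N\Psi$ as follows.

- If $|\zeta|<1$, they represent $0$ and $\zeta$, respectively.
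- If $|\zeta|>1$, let $f$ be a nearest Gaussian integer to $\zeta^N$. The blocks represent $f$ and $\zeta(f/\zeta^N)^{1/N}$, using the principal root. For large $N$, both are real when $\zeta$ is real.

The matrix $F$ is integral. In the second case $f/\zeta^N\to1$, so as $N\to\infty$,

$$A_N\to A',\qquad \Psi F\Psi^{-1}-A_N^N\to0.\tag{11}$$

Set

$$\begin{aligned}
G&=\big\lceil2^\ell\Psi^{-1}[A_N^{N-1}B\ \cdots\ B]\big\rfloor,&
H_s&=\big\lceil2^\ell CA_N^s\Psi\big\rfloor,\\
J_s&=\big\lceil2^{2\ell}[CA_N^{s-1}B\ \cdots\ CB\ \ D]\big\rfloor,&
z(0)&=\big\lceil2^{2\ell}\Psi^{-1}x(0)\big\rfloor,
\end{aligned}$$

where $J_0=\lceil2^{2\ell}D\rfloor$.

For the analysis, let $\tilde y=2^{-\ell}\bar y$ and $\hat x(jN)=2^{-2\ell}\Psi z(j)$. When $N\nmid t+1$, define $\hat x(t+1)=A_N\hat x(t)+B\tilde y(t)$.

Let $t=jN+s$. Without the rounding of $G,H_s,J_s$, equation (4) would give $\hat u(t)=C\hat x(t)+D\tilde y(t)$. At $s=N-1$, it would also give

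$$\hat x(t+1)=A_N\hat x(t)+B\tilde y(t)+(\Psi F\Psi^{-1}-A_N^N)\hat x(jN).$$

Rounding adds linear functions of $\hat x(jN),\tilde y(jN),\dots,\tilde y(t)$. For fixed $A'$ and $N$, their coefficients are $O(2^{-\ell})$. Moreover, $\|\tilde y(t)-C_p\hat x_p(t)\|\le\sqrt p\,2^{-\ell-1}$.

Put $\hat\chi=[\hat x_p^\top\ \hat x^\top]^\top$ and fix $\delta>0$. By (11), choosing $A'$, then $N$, and then $\ell$ ensures that $\|\hat\chi(0)-\chi(0)\|\le\delta$ and, for all $t$,

$$\max\big\{\|\hat\chi(t+1)-\Phi\hat\chi(t)\|,\ \|\hat u(t)-\Upsilon\hat\chi(t)\|\big\}
\le\delta\Big(1+\max_{t'\le t}\|\hat\chi(t')\|\Big).$$

By Assumption 1, both $\Gamma=\sum_{t\ge0}\|\Phi^t\|$ and $X=\sup_t\|\chi(t)\|$ are finite. Let $\varepsilon_t=\max_{t'\le t}\|\hat\chi(t')-\chi(t')\|$. Variation of constants gives

$$\varepsilon_t\le\Gamma\delta(1+X+\varepsilon_t).$$

If $\Gamma\delta\le1/2$, then $\varepsilon_t\le2\Gamma\delta(1+X)\le1+X$. Hence

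$$\|u(t)-\hat u(t)\|\le2\delta(1+X)(\Gamma\|\Upsilon\|+1),$$

which is at most $\epsilon$ for sufficiently small $\delta$. ∎

### B. Proof of Lemma 2

Apply (P2) with $c=1$ to the left operand and with $c=2$ to the right operand. It follows that

$$\gamma:=\rho\,e_i\theta_{\alpha_i,\beta_i}
=\rho\,w^{\tau_i^1+k_h^1(\alpha_i)+\upsilon_i^2+k_h^2(\beta_i)}\in\mathbb Z_q^*$$

does not depend on $i$. Exponentiation by $\gamma$ permutes $\mathbb G^*$, so each list in Protocol 2 has a unique minimum.

Let $j^*$ minimize $U[j]^\gamma$. By (7), party $P_i$ minimizes $U[s-a\alpha_i-\beta_i]^\gamma$ in Step 2. Therefore,

$$s_i\equiv j^*+a\alpha_i+\beta_i\pmod r.\tag{12}$$

Subtracting gives $s_1-s_2\equiv ax+x'$, which is (P1). The distribution of $U$ is invariant under permutations of its entries. Thus $j^*$, and hence $s_2$, is uniform.

By (8) and (12), party $P_i$ minimizes

$$V_{j^*,c,\mu}\big[v+k_{h+1}^c(s_i)\big]^\gamma$$

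in Step 3. The base list is the same for both parties. Let $v^*_{c,\mu}$ minimize $V_{j^*,c,\mu}[v]^\gamma$, and let $E^c\in\mathbb Z_M$ have residues $(v^*_{c,\mu})_{\mu\in\mathcal M}$. The integer found in Step 4 is

$$\big(E^c-k_{h+1}^c(s_i)\big)\bmod M.\tag{13}$$

Under (b), reducing (13) modulo $q-1$ gives $\omega_i^c+k_{h+1}^c(s_i)\equiv E^c$ for both parties. This is (P2).

Under (a), the same conclusion holds whenever $E^c\ge q-1$, because the reduction modulo $M$ in (13) then has no effect. Conditional on $U$, the lists $V_{j^*,c,\mu}$ are independent and permutation invariant. The indices $v^*_{c,\mu}$ are therefore independent and uniform, so $E^c$ is uniform on $\mathbb Z_M$. A union bound over $c=1,2$ bounds the failure probability by $2(q-1)/M\le2^{-\kappa}$. ∎

### C. Proof of Theorem 1

*Correctness.* Consider a gate whose operands are at level $h$. Their shares are determined by the keys, the input shares, the encryption exponents, and the base lists of levels below $h$. The base lists of level $h$ are independent of all these variables.

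Condition on those variables and apply Lemma 2. The probability that the operands are valid but the output is invalid is at most $2^{-\kappa}$ under (a), and is zero under (b). A union bound over the gates proves the claim. Independence between gates is not needed, so tables may be reused.

*Cost.* Protocol 2 exponentiates one row of length $r$ and two rows of each length $\mu\in\mathcal M$. For each of the $r^2$ pairs $(\alpha,\beta)$, a table has $r+2r\Lambda$ entries.

*Privacy.* We use the following standard consequence of DDH [15]. If $f_1,\dots,f_W\in\mathbb G^*$ and $\theta\in\mathbb Z_q^*$ are independent and uniform, and $W$ is polynomial, then

$$(f_1,\dots,f_W,f_1^\theta,\dots,f_W^\theta)\ \text{ is indistinguishable from uniform on }(\mathbb G^*)^{2W}.\tag{14}$$

Indeed, anyone given $g^\theta$ can generate pairs $(f,f^\theta)$, so a DDH challenge can replace the pairs one at a time. Excluding identities and zero exponents changes the distributions negligibly.

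By (6), one party's input shares are uniform and independent of the keys, public key, and ciphertexts. We may therefore omit them. We may also sample all entries of the base lists independently from $\mathbb G^*$, since a collision has negligible probability.

For $h=0,\dots,d$, let $\mathsf H_h$ be the experiment in which all public tables at levels below $h$ have independent uniform entries. The other tables follow Protocol 1, and the ciphertexts are computed from the resulting public key. We show that $\mathsf H_h$ and $\mathsf H_{h+1}$ are indistinguishable.

In $\mathsf H_h$, the keys $k_h^1,k_h^2$ occur only in the exponents of the level-$h$ tables. For $h>0$, their other occurrence was in the arrangement of the level-$(h-1)$ tables, which have already been replaced. Put

$$\theta_\alpha^1=w^{k_h^1(\alpha)},\qquad\theta_\beta^2=w^{k_h^2(\beta)}.$$

These $2r$ values are independent and uniform on $\mathbb Z_q^*$. Let $f$ range over the entries of all base lists at level $h$.

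For fixed $(\alpha,\beta)$, the index maps in (7) and (8) are bijections. The level-$h$ tables are consequently a rearrangement of the array

$$\big(f^{\theta_\alpha^1\theta_\beta^2}\big)_{f,\alpha,\beta},\tag{15}$$

with each entry appearing exactly once. The rearrangement depends on $k_{h+1}^1,k_{h+1}^2$, but not on the level-$h$ keys or base lists. A reduction can sample all higher-level keys and generate the rest of the experiment from (15).

Apply (14) once for each $\alpha$ to replace the elements $f^{\theta_\alpha^1}$ by independent uniform elements $f_\alpha$. Then apply it once for each $\beta$ to replace the elements $f_\alpha^{\theta_\beta^2}$ by independent uniform elements. In each application, the reduction samples the other exponents itself.

The array is now uniform, and so is every rearrangement of it. This is $\mathsf H_{h+1}$.

In $\mathsf H_d$, the entire public key is uniform. Each ciphertext is a subarray of that key raised to its own independent exponent $\rho$. One further application of (14) per ciphertext makes the ciphertexts independent and uniform. The total number of hybrids is polynomial. ∎

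### D. Proof of Corollary 1

Let $Q'\ge2^\lambda$ be the product of the first $\lambda$ primes. For each $r\mid Q'$, use an independent instance with $\kappa=\lambda$ and $d=\Delta(\lambda+2)$. Party $P_i$'s evaluation key consists of its triples from $\mathsf{Share}(1)$. Input bits are encrypted as coefficients in every instance.

Assign to each node of the branching program the indicator that the computation reaches it. The start node has value one. An edge that leaves a node of value $x$ and tests the bit $a$ contributes $ax$ or $x-ax$, which takes at most two gates.

The value of a node is the sum of its incoming contributions. For a polynomial-size program, a binary addition tree of depth at most $\lambda$ computes this sum. The indicator $f(a)$ of the accepting node is therefore the output of a polynomial-size linear circuit of depth at most $d$.

Each party combines its output symbols into $o_i\in\mathbb Z_{Q'}$ by the Chinese remainder theorem. By Theorem 1,

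$$o_1-o_2\equiv f(a)\pmod{Q'}$$

except with probability $\mathrm{poly}(\lambda)2^{-\lambda}$. This congruence is an integer equality unless $o_2=Q'-1$. Conditional on valid operands at the final gates, Lemma 2 and independence of the instances make $o_2$ uniform. The additional error is thus at most $1/Q'$.

Privacy follows from Theorem 1, applied to one instance at a time. For the zero-error statement, use only $r=2$ under (b). ∎

### E. Proof of Theorem 2

Induction on $\eta$ gives

$$Z_{\eta,b}=\sum_{i=b2^\eta}^{(b+1)2^\eta-1}F^{(b+1)2^\eta-1-i}\xi(i),$$

which verifies (10).

Every matrix operation in Protocol 3 has the form $Kx+x'$, where $K$ has at most $\nu$ columns. Accumulating the terms of each row adds at most $\nu$ levels. Thus $\xi(j)$ has depth at most $\nu$, every stored block has depth at most $L\nu$, and $z(j)$ has depth at most $(2L-1)\nu$. The output has depth at most $2L\nu=d$.

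One time step requires at most $2L+1$ matrix operations. Including copies, it uses at most

$$S_0=(2L+1)\max\{n,m\}\,\nu\,(d+1)$$

gates per prime, and there are at most $\log_2Q$ primes. Choose

$$\kappa=\lambda+\big\lceil\log_2(TS_0\log_2Q)\big\rceil.$$

First consider an execution in which the client shares the deterministic sequence $\bar y(t)$ generated by the exact closed loop of Lemma 1. Theorem 1 bounds the probability of any gate failure by $2^{-\lambda}$ under (a), and by zero under (b). If no gate fails, (5) ensures that every $\bar u(t)$ is decoded exactly.

On that event, induction on $t$ shows that the actual closed-loop execution with the same random choices coincides with this one. Lemma 1 now proves the first claim.

Between steps, a party stores the tables, at most $L$ block vectors, the current state, and at most $N$ measurement vectors. Since $L\le\lambda+1$, the second claim follows from Theorem 1 and the bound $S_0$. The third follows from (6) and Step 6.

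Finally, each new triple sent to $P_i$ is uniform even conditional on all keys, all previous events, and the value being shared. Its view therefore consists of the offline tables and an independent uniform stream, despite the feedback. Theorem 1 replaces the tables by uniform ones, proving the fourth claim. ∎

### F. Proof of Corollary 2

The client encrypts the bits of a pseudorandom function key $K$ using Corollary 1. For a fixed public index, each output bit and each product of two output bits is an $\mathsf{NC}^1$ function of $K$.

Barrington's theorem [22] converts a fan-in-two circuit of depth $b$ into a width-five branching program of length at most $4^b$. A single polynomial length bound therefore covers all indices, and the parties obtain integer shares of these bits and products.

Form $a=\sum_i2^ia_i$ and $b=\sum_j2^jb_j$ from fresh output bits, using $\lambda$ more bits than the length of the modulus. The values $a$, $b$, and

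$$ab=\sum_{i,j}2^{i+j}a_ib_j$$

are linear combinations of shared values. The truncation masks of [5] are uniform on intervals whose lengths are powers of two, so they are affine combinations of further output bits.

The parties reduce their shares, and $P_2$ changes its sign. They also add opposite masks from an independent common pseudorandom function, which makes the individual shares pseudorandom to an outsider.

Correctness follows from Corollary 1 and a union bound. For privacy, Theorem 1 replaces either party's key by one independent of $K$. The pseudorandom function can then be replaced by a random function. The resulting values are statistically close to fresh triples and masks. ∎

### G. Proof of Theorem 3

Under (b), the validity argument in Lemma 2 holds for all keys and all base lists. It therefore applies to any number of successive gates.

Under (a), first use independent uniform offsets. The value replacing $E^c$ in (13) is then uniform conditional on the past, so each gate with valid operands fails with probability at most $2^{-\kappa}$. Failure is efficiently detectable by someone who generates the remaining keys. Pseudorandom offsets thus change the total failure probability only negligibly.

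For privacy, omit the independent input shares and offset key. Also sample the base elements independently, at a statistical cost of $O(W^2/q)$.

As in [21], simulate the group by treating the logarithms of the $W$ published elements as indeterminates. The adversary produces $O(W+W')$ affine forms, independently of the actual secrets. The simulation agrees with the real experiment unless the nonzero difference of two forms vanishes at the actual logarithms. It suffices to bound this probability by $O(\Lambda/q)$ for a fixed nonconstant affine form.

Choose a published position whose coefficient is nonzero. If it lies in a row of type (8) with modulus $\mu$, condition on all key values modulo $\mu$. For a row of type (7), set $\mu=1$ and use no conditioning.

In either case, this fixes which base element $f$ occurs in the chosen position and all other positions in which $f$ occurs. The values $\theta_\alpha^1,\theta_\beta^2$ remain independent, each uniform on a set of size at least $\lfloor(q-1)/\mu\rfloor$.

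The coefficient of $\log_gf$ in the form is a linear combination of monomials

$$\theta_\alpha^1\theta_\beta^2\qquad\text{and}\qquad\rho_j\theta_\alpha^1\theta_\beta^2,$$

where $\rho_j$ is the exponent of the $j$th ciphertext. Different occurrences of $f$ give different monomials, so this is a nonzero polynomial of degree at most three. By the Schwartz–Zippel lemma, it vanishes with probability at most $3/\lfloor(q-1)/\mu\rfloor$.

If this coefficient is nonzero, independence of $\log_gf$ bounds the probability that the whole form vanishes by $1/(q-1)$. Since $\mu\le\Lambda$, the total is $O(\Lambda/q)$.

A union bound over pairs of forms gives the claimed distance from the simulation. A uniform view is within $O((W+W')^2/q)$ of the same simulation, which completes the proof. ∎
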